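\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\tO}{\widetilde O}

\begin{document}

\title{Probability weighting at the edge of separation:\\ an exact law and the critical window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Response probabilities are often fitted by unpenalized logistic regression. Existing distribution theory for this fit keeps the ratio $p/n$ away from the threshold at which the data become separable. We determine the fitted weights inside the critical window, of width $n^{-1/2}$, where the fit exists with a probability bounded away from zero and one. For Gaussian covariates and a possibly misspecified response model, the logarithm of the largest weight, divided by $\sqrt n\log\log n/\sqrt{\log n}$, converges to an explicit multiple of the reciprocal of a truncated normal variable. A single respondent then determines the weighted and augmented estimators. The proof rests on an exact finite-sample formula, valid for every smooth loss with positive curvature, for the likelihood ratio between the solution of a Gaussian regression problem and the solution of Gordon's auxiliary problem.
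\end{abstract}

\section{Introduction}

A standard remedy for nonresponse is to weight each respondent by the inverse of a fitted response probability, with or without an imputation term (Robins et al., 1994). He, Mao and Wang (2022) combine group lasso weights with a sparse kernel imputation, and they compare their estimator with versions based on the unpenalized logistic fit. Their Table~1 contains a puzzle. With $n=800$ units and $p=2000$ covariates, the unpenalized estimators have small standard errors. With only $p=400$ covariates, their errors are too large to be printed. Now $p=n/2$ is exactly where randomly labelled points become linearly separable (Cover, 1965). This suggests our question: at such a design, on the event that the fit exists, how large are the weights and what is their law?

Much is known away from the threshold. Cand\`es and Sur (2020) located it for Gaussian covariates and showed that the transition has width $O(n^{-1/2})$. Below it, Sur, Chen and Cand\`es (2019) and Sur and Cand\`es (2019) described the maximum likelihood estimator (MLE) by a system of state equations. Koriyama and Bellec (2025) proved, for general single index models, that the system is solvable precisely below the threshold. The uniform results of Park and Lee (2026) concern compact subsets of that region, and the finite-sample bounds of Chardon, Lerasle and Mourtada (2024) need $n/p$ to be large. For weighting estimators, Su et al. (2023) obtained normal limits with in-sample logistic weights when $p$ is below $n^{1/2}$, or below $n^{2/3}$ after debiasing. Jiang et al. (2022) proved a central limit theorem for a cross-fitted augmented estimator at a fixed subcritical ratio. To our knowledge, no earlier result describes the fit inside the window.

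Two obstacles arise there. Gaussian comparison (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015) bounds optimal values, and its usual resolution is no finer than the window. Moreover, the largest weight is a property of one observation, which an empirical distribution cannot detect.

In this paper, we replace the comparison inequality by an identity. Theorem~\ref{exact} gives the joint law of all $n$ fitted values for every $n$. It is the law of the solution of Gordon's auxiliary problem, reweighted by one point probability of a sum of independent Bernoulli variables. Theorem~\ref{tv} deduces that, inside the window, the fit is generated by a sample that is asymptotically independent and identically distributed, conditioned on a single inequality. Theorems~\ref{weights} and~\ref{est} give the limit laws of the weights and of the estimators.

The identity is obtained from the Kac--Rice formula, which Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025) used to study empirical risks at the exponential scale. It is akin to the kinematic formulas of conic geometry (Amelunxen et al., 2014). The Gaussian profile of the probability of existence is an instance of a phenomenon established by Goldstein, Nourdin and Peccati (2017). Our contribution is the law of the fit itself.

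Section~\ref{method} introduces the estimators and the auxiliary fit, and Section~\ref{theory} states the results. Section~\ref{num} returns to the table that prompted the question, and Section~\ref{conc} concludes. The proofs are in the appendices.

\section{Method}\label{method}

Let $(x_i,y_i,\delta_i)$, $i=1,\dots,n$, be a random sample with $x_i\in\R^p$ and $y_i=f^*(x_i)+\epsilon_i$. The response $y_i$ is observed when $\delta_i=1$, which has conditional probability $\pi^*(x_i)$. Let $\widehat\pi$ be the logistic MLE with an intercept and all $p$ covariates, and put $w_i=\delta_i/\widehat\pi(x_i)$. The mean $\theta^*=\E y_1$ is estimated by
\begin{equation}\label{aipw}
\widehat\theta=\frac1n\sum_{i=1}^n\widehat y_i,\qquad \widehat y_i=\widehat f(x_i)+w_i\{y_i-\widehat f(x_i)\},
\end{equation}
and $\widehat\sigma^2$ denotes the sample variance of the $\widehat y_i$. In the terminology of He, Mao and Wang (2022), $\widehat f=0$ gives the propensity score estimator (PS), and kernel ridge regression gives the naive augmented estimator (NAIPW).

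\subsection{The fit as a Gaussian regression problem}

We consider Gaussian covariates and a response probability that depends on $k-1$ linear combinations of them. Since $\widehat\pi$ is affine invariant, we may take $x_i=(u_i,x_i')$ standard normal, with $u_i\in\R^{k-1}$ and $\pi^*$ a function of $u_i$. Put $q=p-k+1$ and
\[
V_i=(2\delta_i-1)(1,u_i)\in\R^k,\qquad G_i=(2\delta_i-1)x_i'\in\R^q .
\]
Stack these as the rows of matrices $V$ and $G$. Then $G$ has independent standard normal entries and is independent of $V$. The MLE $(b,\beta)$ minimizes
\begin{equation}\label{primary}
L(Vb+G\beta),\qquad L(\eta)=\sum_{i=1}^n\ell_i(\eta_i),
\end{equation}
with $\ell_i(z)=\log(1+e^{-z})$. In terms of the fitted margins $\eta=Vb+G\beta$, the weights are $w_i=\delta_i(1+e^{-\eta_i})$.

\subsection{The auxiliary fit}\label{aux}

In this subsection, $V$ is any fixed $n\times k$ matrix of rank $k\ge0$, we have $2\le q\le n-k-1$, and the $\ell_i$ are any $C^2$ functions with $\ell_i''>0$. Write $r=-\nabla L(\eta)$ and $D=\nabla^2L(\eta)$. Let $\cE$ be the event that (\ref{primary}) has a minimizer with $\beta\ne0$ and $r\ne0$. For the logistic loss, this is almost surely the event that the MLE exists.

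On $\cE$, put $s=|\beta|$ and $g=G\beta/s$. Almost surely, the triple $(b,s,g)$ belongs to
\[
\cM=\{(b,s,g):\ s>0,\ B=[V,g]\text{ has rank }k+1,\ r\neq0,\ B^\top r=0\},
\]
where $r$ is evaluated at $\eta=Vb+sg$. For a point of $\cM$ and a number $\chi>0$, define
\begin{equation}\label{Z}
Z=g-\chi\, r/|r|,\qquad t=\chi/|r|,\qquad\gamma=st .
\end{equation}
Then
\begin{equation}\label{kkt}
\eta=Vb+sZ+\gamma r,\qquad V^\top r=0,\qquad \eta^\top r=0,\qquad t|r|=\chi .
\end{equation}
These are the optimality conditions of Gordon's auxiliary problem, which minimizes $L(\eta)$ subject to $|\eta-Vb-sZ|\le s\chi$. Given $(Z,\chi)$, at most one point of $\cM$ satisfies (\ref{Z}); see Appendix~\ref{A}. We call it the \emph{auxiliary fit} at $(Z,\chi)$.

At that point, let $D_1$ be the compression of $D$ to $r^\perp$, and let $\lambda_1,\dots,\lambda_{n-1}$ be the eigenvalues of
\[
D_2=D_1-D_1B(B^\top D_1B)^{-1}B^\top D_1 .
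\]
Let $N$ be a sum of independent Bernoulli variables with means $\gamma\lambda_j/(1+\gamma\lambda_j)$. Put
\[
\Pi(Z,\chi)=\Pr(N=q-1),
\]
with $\Pi=0$ if there is no auxiliary fit.

\section{Theoretical Properties}\label{theory}

Let $\varphi_n$ be the standard normal density on $\R^n$. Let $c_q$ be the density, and $m_q$ the mean, of the chi distribution with $q$ degrees of freedom.

\begin{theorem}\label{exact}
In the setting of Section~\ref{aux}, fix any $\chi>0$. On $\cE$, the vector $Z$ in (\ref{Z}) has the subprobability density
\[
\frac{2m_q}{c_q(\chi)}\,\Pi(z,\chi)\,\varphi_n(z),
\]
and the fit $(b,s,\eta)$ equals the auxiliary fit at $(Z,\chi)$. In particular, for every Borel set $\mathcal S$ and $Z^\circ\sim N(0,I_n)$,
\[
\Pr\{\cE,\ (b,s,\eta)\in\mathcal S\}\le4\sqrt q\,\Pr\{\text{the auxiliary fit at }(Z^\circ,\sqrt q)\text{ exists and lies in }\mathcal S\}.
\]
\end{theorem}

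In (\ref{kkt}), each $\eta_i$ is a function of $(V_i,Z_i)$ and of $k+2$ scalars. Theorem~\ref{exact} is therefore a finite-sample form of the state equations. The set $\mathcal S$ is arbitrary, so it may concern individual coordinates or maxima. For least squares with $k=0$, the formula reduces to the classical beta law of the coefficient of determination.

We now return to the logistic loss. For a generic row $V_1$ and an independent $Z_1\sim N(0,1)$, define
\[
\kappa_c=\min_{a\in\R^k}\E(a^\top V_1+Z_1)_-^2,\qquad z_-=\max(-z,0).
\]
This is the separation threshold of Cand\`es and Sur (2020). We use the following assumptions.

\medskip\noindent\textbf{Assumption 1}: The covariates are Gaussian with nonsingular covariance. In the coordinates of Section~\ref{method}, $k$ and the function $\pi^*$ are fixed, and $\min\{\pi^*(u),1-\pi^*(u)\}\ge ce^{-C|u|}$ for some $c,C>0$.

\medskip\noindent\textbf{Assumption 2}: $\sqrt n\,(\kappa_c-p/n)\to\mu\in\R$.

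\medskip\noindent\textbf{Assumption 3}: $\E f^*(x_1)^2=O(1)$, and the $\epsilon_i$ are $N(0,\sigma_\epsilon^2)$ with fixed $\sigma_\epsilon>0$, independent of the covariates and indicators. Either $\widehat f=0$, or $\widehat f$ is the kernel ridge regression on the complete cases with a deterministic penalty $\lambda\ge n^{-C}$ and a kernel bounded by one. The kernel may be selected, using the responses, from a list of at most $\exp(n^{1/3})$ kernels determined by the covariates and indicators.

\medskip
Assumption 1 covers logistic response models, and also every misspecified model with strict overlap. Assumption 2 places the design in the critical window. Assumption 3 is needed only in Theorem~\ref{est}. It covers the Gaussian kernel on all covariates, and a refit on at most $n^{1/4}$ selected covariates.

Under Assumption 1, the function defining $\kappa_c$ is coercive and has a positive definite Hessian. Write its minimizer as $a_*=(a_0,a_1)\in\R\times\R^{k-1}$, and put
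\[
\tau^2=1+|a_1|^2,\qquad W_i=(a_*^\top V_i+Z_i)_-,\qquad U_i=1\{W_i>0\}-W_i\,a_*^\top V_i,\qquad T=\sum_{i=1}^nU_i-q .
\]
The constants $\E W$ and $\sigma_U^2=\operatorname{var}(U)$ are computed with $Z_i$ standard normal and independent of $V_i$. We write $\tO(x)$ for a quantity bounded by $x$ times a fixed power of $\log n$.

\begin{theorem}\label{tv}
Suppose Assumptions 1--2 hold. Draw $\chi$ from $c_q$, independently of the data, and define $Z$ on $\cE$ by (\ref{Z}). Let $Z^\circ\sim N(0,I_n)$ be independent of $V$, and let $T^\circ$ be the value of $T$ at $(V,Z^\circ)$. Then
\[
\sup_{\mathcal S}\big|\Pr\{\cE,\ (V,Z)\in\mathcal S\}-\Pr\{T^\circ>0,\ (V,Z^\circ)\in\mathcal S\}\big|\to0 .
\]
Conditionally on $\cE$, with probability tending to one,
\begin{gather}
s=\{1+o(1)\}\,\E W\,\frac{n\log\log n}{T\log n},\qquad t=\{1+o(1)\}\,\tau\sqrt{\log n},\label{st}\\
|b/s-a_*|+\max_i|t\,r_i-\min(W_i,t)|=\tO(n^{-1/2}).\label{profile}
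\end{gather}
\end{theorem}

Thus one random quantity, $T$, decides both whether the fit exists and how large it is. The convergence is in total variation, so it applies to extremes. Let $S_n$ be the standard deviation of the fitted linear predictor at a new covariate vector.

\begin{theorem}\label{weights}
Suppose Assumptions 1--2 hold, and let $Y\sim N(\mu,\sigma_U^2)$. Then $\Pr(\cE)\to\Pr(Y>0)$. Conditionally on $\cE$,
\[
\Big(\frac{\log n}{\sqrt n\log\log n}\,S_n,\ \ \frac{\sqrt{\log n}}{\sqrt n\log\log n}\,\log\max_iw_i\Big)\ \longrightarrow\ \frac{\tau\,\E W}{Y}\,\big(1,\ \sqrt2-1\big)
\]
in distribution, where $Y$ is conditioned to be positive. Moreover, for each fixed $M>1$,
\[
\#\{i:w_i>M\}=n^{1-(1-1/M)^2/2+o_{\mathbb P}(1)}.
\]
\end{theorem}

Almost all respondents receive weights close to one, while the largest weight is $\exp\{n^{1/2+o(1)}\}$. The limit of its normalized logarithm is random and has infinite mean.

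\begin{rem}
If $\pi^*\equiv1/2$, then $a_*=0$, $\kappa_c=1/2$, $\sigma_U=1/2$ and $\E W=(2\pi)^{-1/2}$. At $p=n/2$, conditionally on $\cE$,
\[
\frac{\sqrt{\log n}}{\sqrt n\log\log n}\log\max_iw_i\ \longrightarrow\ \frac{2-\sqrt2}{\sqrt\pi\,|N(0,1)|}.
\]
\end{rem}

\begin{theorem}\label{est}
Suppose Assumptions 1--3 hold, and let $i^*$ be the unit with the largest weight. Conditionally on $\cE$, in probability,
\[
\frac{\log|\widehat\theta-\theta^*|}{\log w_{i^*}}\to1,\qquad \frac{\sqrt n\,|\widehat\theta-\theta^*|}{\widehat\sigma}\to1,\qquad \frac{\sum_iw_iy_i}{\sum_iw_i}-y_{i^*}\to0 .
\]
\end{theorem}

Kernel imputation therefore does not tame the weights, even after variable selection. Normalizing the weights does not help either, since the weighted mean then returns a single observed response. A check of coverage would miss the failure, because the nominal 95\% interval covers $\theta^*$ with conditional probability tending to one.

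\section{Numerical evidence}\label{num}

We have run no new simulations. We only compare the theory with Table~1 of He, Mao and Wang (2022). Their covariates are uniform, so the comparison is qualitative.

Suppose first that the MLE does not exist. Because the data are in general position, they are then completely separated, and $w_i\to\delta_i$ along any sequence that maximizes the likelihood. Hence NAIPW reduces to deterministic imputation, and PS reduces to the complete case mean times the response rate. This matches the rows with $p=2000$. There the NAIPW and imputation columns are identical. For the linear outcome, whose mean is zero, the bias of PS is about half that of the complete case mean.

For fair coin indicators and covariates in general position, Cover's formula gives $\Pr(\cE)=\Pr\{\operatorname{Bin}(n-1,1/2)\ge p+1\}$. This is about $0.47$ at $(n,p)=(800,400)$, where every PS and NAIPW entry of the table is off the scale. Theorem~\ref{est} shows that such an explosion occurs for the exact MLE, so a better solver would not remove it. The behaviour of a solver on separable samples may of course contribute as well. Our limits are approached at a very slow, iterated logarithmic rate, so their constants should not be used at $n=800$.

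\section{Conclusion}\label{conc}

We have expressed the law of an unpenalized convex fit with Gaussian covariates exactly in terms of its auxiliary problem, and we have used this to resolve the critical window of logistic weighting. The estimators are well behaved numerically when the likelihood has no maximizer, and they explode when it barely has one. Gaussianity is essential to the identity. Whether the limit laws extend to other designs remains open.

\appendix

\section{Proof of Theorem \ref{exact}}\label{A}

\emph{Step 1: uniqueness of the auxiliary fit.} Suppose a point of $\cM$ satisfies (\ref{Z}). If $|\eta'-Vb'-s'Z|\le s'\chi$, then
\[
r^\top\eta'\le s'(r^\top Z+\chi|r|)=s'r^\top g=0=r^\top\eta .
\]
By strict convexity, $L(\eta')>L(\eta)$ unless $\eta'=\eta$. Thus $(Z,\chi)$ determines $\eta$, hence $r$, and hence $g=Z+\chi r/|r|$. It also determines $(b,s)$, because $B$ has full rank.

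\medskip\noindent\emph{Step 2: a counting formula.} Let $F(b,s,g)$ be continuous, with compact support in the open set where $s>0$, $r\ne0$ and $B$ has full rank. Almost surely $A=[V,G]$ has full column rank. Then the map $(b,\beta)\mapsto A^\top r$ is injective, with invertible derivative $-A^\top DA$. Let $\phi_e$ denote the $N(0,e^2I)$ density in any dimension. By a change of variables, the integral
\[
\int F(b,|\beta|,G\beta/|\beta|)\det(A^\top DA)\,\phi_e(A^\top r)\,db\,d\beta
\]
is bounded by $\sup|F|$, and it converges to $F(b,s,g)1_{\cE}$ as $e\to0$.

Take expectations and use polar coordinates for $\beta$. By rotation invariance, we may write $A=[B,\widetilde G]$, where $\widetilde G$ has $q-1$ independent standard normal columns. With $\omega_q$ the area of the unit sphere in $\R^q$,
\begin{equation}\label{kr}
\E(F;\cE)=\lim_{e\to0}\omega_q\int F\,s^{q-1}\varphi_n(g)\,\phi_e(B^\top r)\,\E\{\det(A^\top DA)\phi_e(\widetilde G^\top r)\}\,db\,ds\,dg .
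\end{equation}
Uniformly on the support of $F$, the inner expectation converges to the continuous function
\[
(2\pi|r|^2)^{-(q-1)/2}\,\E\{\det(A^\top DA)\mid\widetilde G^\top r=0\}.
\]
On $\cM$, under this conditioning, all columns of $A$ lie in $r^\perp$, and those of $\widetilde G$ are standard normal in $r^\perp$. A Schur complement and the Cauchy--Binet formula give
\begin{equation}\label{det}
\E\{\det(A^\top DA)\mid\widetilde G^\top r=0\}=\det(B^\top D_1B)\,(q-1)!\,e_{q-1}(\lambda),
\end{equation}
where $e_{q-1}$ is the elementary symmetric polynomial of degree $q-1$.

\medskip\noindent\emph{Step 3: a Jacobian.} Consider the map $\Psi(b,s,g)=(B^\top r,Z)$ at a point of $\cM$. Put $\xi=(b,s)$, and let $P$ be the projection onto $r^\perp$. Then
\[
d\eta=B\,d\xi+s\,dg,\qquad dZ=dg+tPD\,d\eta,\qquad d(B^\top r)=-B^\top PD\,d\eta+(0,\ r^\top dg).
\]
Since $r^\top dZ=r^\top dg$, row operations remove the term $(0,r^\top dg)$ and the component of $dg$ along $r$. For $dg\in r^\perp$ we have $d\eta\in r^\perp$, so $PD\,d\eta=D_1d\eta$. Hence
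\begin{equation}\label{jac}
|\det\Psi'|=\det\begin{pmatrix}B^\top D_1B&sB^\top D_1\\ tD_1B&I+\gamma D_1\end{pmatrix}=\det(B^\top D_1B)\prod_j(1+\gamma\lambda_j)>0 .
\end{equation}
By Step 1, $\Psi$ is injective on $\cM$. It is therefore a diffeomorphism on a neighbourhood of the compact set $\cM\cap\operatorname{supp}F$. The rest of the support does not contribute to the limit (\ref{kr}).

\medskip\noindent\emph{Step 4: conclusion.} Change variables by $\Psi$ in (\ref{kr}). The factor $\det(B^\top D_1B)$ cancels between (\ref{det}) and (\ref{jac}). On $\cM$ we have $|Z|^2=|g|^2+\chi^2$ and $s/|r|=\gamma/\chi$. Therefore
\[
\E(F;\cE)=\frac{\omega_q(q-1)!\,e^{\chi^2/2}}{(2\pi)^{(q-1)/2}\chi^{q-1}}\int F\,\frac{\gamma^{q-1}e_{q-1}(\lambda)}{\prod_j(1+\gamma\lambda_j)}\,\varphi_n(z)\,dz ,
\]
where the integrand is evaluated at the auxiliary fit and is zero if there is none. The fraction in the integral is $\Pi(z,\chi)$.

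We have $c_q(\chi)=\omega_q(2\pi)^{-q/2}\chi^{q-1}e^{-\chi^2/2}$ and $\omega_q=2\pi^{q/2}/\Gamma(q/2)$. The duplication formula gives
\[
\omega_q^2(q-1)!\,(2\pi)^{1/2-q}=2\sqrt2\,\Gamma\{(q+1)/2\}/\Gamma(q/2)=2m_q ,
\]
so the constant is $2m_q/c_q(\chi)$. The final inequality of the theorem follows from $\Pi\le1$, $m_q\le\sqrt q$ and Stirling's bound $c_q(\sqrt q)\ge\pi^{-1/2}e^{-1/(6q)}$. \qed

\section{Proofs for the critical window}

In Lemmas~\ref{tail}--\ref{main}, the pairs $(V_i,Z_i)$ are independent and identically distributed, with $Z_i$ standard normal and independent of $V_i$. We drop the index for a generic pair, and $\Pn$ denotes the sample average. Put
\[
Q_0(z)=\Pr(W>z),\qquad Q_j(z)=\E(W-z)_+^j\quad(j=1,2),\qquad\Xi=\sum_i(1\{W_i>0\}+W_iZ_i).
\]
The definition of $a_*$ gives $\E(WV)=0$. Gaussian integration by parts shows that $\Xi$ has mean zero. Since $U=W^2+WZ+1\{W>0\}$,
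\begin{equation}\label{T}
T=\sum_iW_i^2+\Xi-q,\qquad \E U=\kappa_c,\qquad T/\sqrt n\to N(\mu,\sigma_U^2).
\end{equation}
Here $\sigma_U>0$, because $U$ vanishes on $\{W=0\}$ and has positive mean.

\begin{lemma}\label{tail}
As $z\to\infty$, we have $-Q_0'/Q_0\sim z/\tau^2$, $Q_1\sim\tau^2Q_0/z$ and $Q_2\sim2\tau^2Q_1/z$. The logarithms of $-Q_0'(z)$, $Q_j(z)$ and $\Pr(\delta=1,W>z)$ are all asymptotic to $-z^2/(2\tau^2)$.
\end{lemma}

\begin{proof}
On $\{\delta=1\}$, the subdensity of $W$ at $z>0$ is $\tau^{-1}\varphi_1\{(z+a_0)/\tau\}m(z)$, where
\[
m(z)=\E\{\pi^*(u)\mid-a_0-a_1^\top u-Z=z\}.
\]
The conditional law of $u$ is normal, with mean affine in $z$ and a fixed nonsingular covariance. Assumption 1 and Jensen's inequality give $m(z)\ge c'e^{-C'z}$. Also $m'=\E\{\pi^*(u)H\}$ under this law, where the score $H$ is centred normal with fixed variance. Since $0\le\pi^*\le1$, it follows that
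\[
|m'|\le Cm\{1+\log(1/m)\}^{1/2}.
\]
So the logarithmic derivative of the subdensity is $-z/\tau^2+O(\sqrt z)$. The same holds on $\{\delta=0\}$. Integration and l'H\^opital's rule give the assertions.
\end{proof}

\begin{lemma}\label{upper}
$\Pr(\cE)\le\Pr(T>0)+o(1)$.
\end{lemma}

\begin{proof}
We use the Crofton formula and the interlacing inequality in Amelunxen et al. (2014, Section 5). Together they say the following for a polyhedral cone that is not a subspace. The probability that it meets a uniformly random subspace of codimension $q$ nontrivially is at most the probability that the projection of a standard normal vector onto the cone lies in the relative interior of a face of dimension at least $q$.

Condition on $V$. On $\cE$, the cone $\{r\ge0:V^\top r=0\}$ meets $\ker G^\top$ nontrivially. The projection of $-Z$ onto this cone has entries $\widehat W_i=(\widehat a^\top V_i+Z_i)_-$, where $\widehat a$ minimizes $\Pn(a^\top V+Z)_-^2$. The dimension of its face is at most
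\[
\#\{i:\widehat W_i>0\}=\sum_i(1\{\widehat W_i>0\}+\widehat W_iZ_i)+\sum_i\widehat W_i^2 ,
\]
where we used $\sum_i\widehat W_iV_i=0$.

Standard convex M-estimation gives $\widehat a-a_*=O_{\mathbb P}(n^{-1/2})$, and hence $\sum\widehat W_i^2=\sum W_i^2+O_{\mathbb P}(1)$. The functions $1\{a^\top V+Z<0\}+(a^\top V+Z)_-Z$ have mean zero for every $a$. For bounded $a$ they form a Donsker class that is $L^2$-continuous in $a$. So the first sum is $\Xi+o_{\mathbb P}(\sqrt n)$. By (\ref{T}), the count equals $q+T+o_{\mathbb P}(\sqrt n)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{main}
Fix $0<y_0<y_1$, and let $\mathcal I=\{\chi>0:|\chi^2-q+\Xi|\le n^{0.26}\}$. There are events $\Omega_n$ with $\Pr(\Omega_n)\to1$ such that the following holds uniformly on $\Omega_n\cap\{y_0\le T/\sqrt n\le y_1\}$. For every $\chi\in\mathcal I$, the auxiliary fit exists and satisfies (\ref{st}) and (\ref{profile}). Moreover,
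\[
2m_q\int_{\mathcal I}\Pi(Z,\chi)\,d\chi=1+o(1).
\]
\end{lemma}

\begin{proof}
Put $\nu=n^{-1/2}$ and $\Delta=n^{-1/10}$. Let
\[
J(t)=\E\{W\log_+(t/W-1)\},
\]
where the integrand is zero unless $0<W<t/2$. Then $0\le J'\le1$ and $J(t)\sim\E W\log t$. For $y\in[y_0,y_1]$, define $t_y$ and $s_y$ by
\[
Q_2(t_y)=y\nu,\qquad s_y\,t_y\,Q_1(t_y)=J(t_y).
\]
By Lemma~\ref{tail},
\begin{equation}\label{sy}
t_y\sim\tau\sqrt{\log n},\qquad s_y\sim\E W\,\frac{\sqrt n\log\log n}{y\log n}.
\end{equation}
All estimates below are uniform over $y$, over $(s,t)$ in the box
\[
\mathcal R_y=\{|s/s_y-1|\le\Delta,\ |t-t_y|\le n^{-1/5}\},
\]
and over $|a-a_*|\le\nu\log^{C_0}n$, where $C_0$ is chosen in Step 2. In this range, $\nu s$, $Q_j(t)/\nu$ and their reciprocals are $\tO(1)$. Also $Q_0(t-2/t)=\tO(\nu)$ and $Q_0(t/2-1)=n^{-1/8+o(1)}$.

Write $z=a^\top V+Z$. The event $|V|+|Z|>\log n$ has probability smaller than any power of $n$. Hence $z$ differs from its value at $a_*$ by $\tO(\nu)$, and powers of $|V|$ and $|Z|$ inside expectations cost only logarithms. The density of $-z$ is bounded, and it is bounded below near zero. It is $\tO(\nu)$ on $[t-1/t,\infty)$, by the inequality $\varphi_1(x)\le C(1+|x|)\{1-\Phi(x)\}$ applied conditionally on $V$.

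We control sample averages by truncation, Bernstein's inequality and a net of polynomial size. Each family of functions $f$ used below is Lipschitz in its finitely many parameters, with a constant polynomial in $n$, $|V|$ and $|Z|$. So, with probability tending to one and uniformly over the family,
\begin{equation}\label{bern}
|(\Pn-\E)f|=\tO\{\nu(\E f^2)^{1/2}+M_f/n\},
\end{equation}
where $M_f\ge1$ bounds $|f|$ on $\{|V|+|Z|\le\log n\}$. The event $\Omega_n$ requires these bounds, $\max_i(|V_i|+|Z_i|)\le\log n$ and $|\Xi|\le\sqrt n\log n$.

\medskip\noindent\emph{Step 1: one coordinate.} Let $\eta$ solve $\eta=sz+\gamma r$, where $r=1/(1+e^\eta)$ and $\gamma=st$. Put
\[
\rho=tr,\qquad h=\frac{\gamma r(1-r)}{1+\gamma r(1-r)} .
\]
Then $\eta/s=z+\rho$. We claim that
\begin{equation}\label{clip}
|\rho-\min(z_-,t)|\le(\log\gamma)/s=\tO(\nu).
\end{equation}
If $|\eta|\le\log\gamma$, this follows from $\rho+z=\eta/s$ and $0<\rho<t$. If $\eta>\log\gamma$, then $\rho\le1/s$ and $z>0$. If $\eta<-\log\gamma$, then $t-\rho\le1/s$ and $z<-t$. This proves the claim.

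Implicit differentiation gives
\begin{align*}
\partial_z\rho&=-h,& s\partial_s\rho&=-h\eta/s,&\partial_t\rho&=r(1-h),\\
\partial_z\eta&=s(1-h),& s\partial_s\eta&=\eta(1-h),&\partial_t\eta&=sr(1-h).
\end{align*}
For each of these derivatives, $|\partial h|\le h(1-h)(|\partial\log\gamma|+|\partial\eta|)$. We record three further facts.

(a) Since $h\,dz=-t\,dr$,
\[
\int h(1-h)\,dz=t\int_0^1\frac{dr}{1+\gamma r(1-r)}=\tO(\nu).
\]
The range $1/\gamma\le r\le2/\gamma$ shows that $\E h(1-h)\ge c/s$.

(b) Since $h\le\gamma e^{-|\eta|}$, we have $h|\eta|=\tO(1)$ and $\E h(1-h)|\eta|=\tO(\nu)$.

(c) We have $r(1-h)\le\tO(\nu)+1\{-z>t-1/t\}$. Indeed, $r(1-h)\le t^2/\gamma$ if $r\le1-t^{-2}$, and otherwise $-z>\rho>t-1/t$.

These facts and the density bounds give
\[
\E(|\partial_ah|+|\partial_a\rho|)=\tO(1),\qquad \E(|s\partial_sh|+|\partial_th|+|s\partial_s\rho|+|\partial_t\rho|)=\tO(\nu).
\]
In $\partial_th$, the factor $s$ on $\{-z>t-1/t\}$ is offset by (a) and by the $\tO(\nu)$ density on that set. Consequently, for two parameter triples with $(s,t)$ in the same box and values of $a$ within $\tO(\nu\Delta)$,
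\begin{equation}\label{incr}
\E|h-h'|+\E|\rho-\rho'|=\tO(\nu\Delta).
\end{equation}

Finally, $\{h>1/2\}$ is an interval in $z$. At its endpoints, $\min(\rho,t-\rho)\le2/s$ and $|\eta|\le\log\gamma$, so they lie within $\tO(\nu)$ of $-t$ and $0$. Combining this with $\min(h,1-h)\le2h(1-h)$, (a) and (\ref{clip}), we obtain
\begin{equation}\label{limit}
\E|h-1\{W>0\}|+\E|\rho-W|=\tO(\nu).
\end{equation}

\medskip\noindent\emph{Step 2: solving the equations.} As a function of $a$, the vector $-\Pn\rho V$ is the gradient of a convex function with Hessian $\Pn hVV^\top$. By (\ref{bern}) and (\ref{limit}), this Hessian is at least $cI$. At $a_*$ the gradient is $\tO(\nu)$, since $\E WV=0$, and this bound does not involve $C_0$. For large $C_0$, the equation $\Pn\rho V=0$ therefore has a smooth solution $a(s,t)$ in our range. By (b), (c) and (\ref{bern}), its derivatives in $\log s$ and $t$ are $\tO(\nu)$. Thus it varies by $\tO(\nu\Delta)$ over each box.

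Take $a=a(s,t)$, $y=T/\sqrt n$ and $\chi\in\mathcal I$. With $b=sa$, the remaining equations in (\ref{kkt}) are equivalent to $R_1=R_2=0$, where
\[
R_1=\Pn\rho\eta,\qquad R_2=\chi^2/n-\Pn\rho^2+2R_1/s .
\]

For $R_1$, note that $\rho\eta_+=\rho\log_+(t/\rho-1)$. By (\ref{clip}), its mean is $J(t)+\tO(\nu)$. Next, $\eta<0$ exactly when $-z>t/2$. In that case $|\eta_--s(-z-t)_+|\le\log\gamma$ by (\ref{clip}), and $(t-\rho)\eta_-\le t$. Hence
\[
|\rho\eta_--st(-z-t)_+|\le t(1+\log\gamma)\,1\{-z>t/2\}.
\]
Also $\E(\rho\eta)^2=\tO(1/\nu)$, and we may take $M_{\rho\eta}=\tO(1/\nu)$. So (\ref{bern}) gives
\begin{equation}\label{R1}
R_1=J(t)-stQ_1(t)+O(n^{-1/9})=J(t_y)(1-s/s_y)+O(n^{-1/9}).
\end{equation}

For $R_2$, the relation $\eta/s=z+\rho$ yields the identity
\[
R_2=\Pn\{(\rho-z_-)^2+2\rho z_+\}-\Pn z_-^2+\chi^2/n .
\]
For $z>0$ we have $\rho\le\min\{(\log\gamma)/s,\ te^{-sz}\}$, so $\rho z_+=\tO(\nu^2)$. By (\ref{clip}) and (\ref{bern}),
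\[
\Pn(\rho-z_-)^2=Q_2(t)+\tO(n^{-3/4}).
\]
A Taylor expansion at $a_*$, with $\Pn WV=\tO(\nu)$, gives $\Pn z_-^2=\Pn W^2+\tO(\nu^2)$. By (\ref{T}) and the definition of $\mathcal I$,
\begin{equation}\label{R2}
R_2=Q_2(t)-Q_2(t_y)+O(n^{-0.74}).
\end{equation}

By (\ref{R1}), $R_1$ has opposite signs on the two sides $s=s_y(1\pm\Delta)$ of $\mathcal R_y$. On the two sides $t=t_y\pm n^{-1/5}$ we have $|Q_2(t)-Q_2(t_y)|\ge cn^{-0.7}$, so $R_2$ has opposite signs there by (\ref{R2}). The Poincar\'e--Miranda theorem gives a common zero in $\mathcal R_y$.

The resulting matrix $B$ has full rank. Otherwise $\eta$ would be the fit on $V$ alone, and $Z$ would lie in the span of the columns of $V$ and the residual of that fit, which is a null event. So we have found the auxiliary fit. It satisfies (\ref{st}) by (\ref{sy}), and (\ref{profile}) by (\ref{clip}).

\medskip\noindent\emph{Step 3: the likelihood ratio.} The operator $D_2$ is a perturbation of rank $k+1$ of a compression of $D$. By interlacing, the mean and variance of $N$ are
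\[
\overline N=n\Pn h+O(1),\qquad v=n\Pn h(1-h)+O(1).
\]
Equations (\ref{kkt}) imply $n\Pn\rho Z=-\chi^2$. Thus
\[
\overline N=\chi^2+n\Pn\psi+O(1),\qquad\psi=h+\rho Z .
\]
Because $h=-\partial_z\rho$, Gaussian integration by parts gives $\E\psi=0$ for \emph{every} value of the parameters.

Now apply (\ref{bern}) to differences of such functions. By (\ref{limit}), $n\Pn\psi=\Xi+\tO(n^{1/4})$. By (\ref{incr}), $n\Pn\psi$ varies by only $\tO(n^{1/4}\Delta^{1/2})=\tO(n^{1/5})$ as $\chi$ ranges over $\mathcal I$. Likewise, (a) gives $v=n^{1/2+o(1)}$, and (\ref{incr}) shows that $v$ varies by $\tO(n^{2/5})$. Hence there are $\xi_0=\tO(n^{1/4})$ and $v_0=n^{1/2+o(1)}$, not depending on $\chi$, such that on $\mathcal I$
\[
\overline N=\chi^2+\Xi+\xi_0+o(\sqrt{v_0}),\qquad v=v_0\{1+o(1)\}.
\]

For any sum of independent Bernoulli variables, the local limit bound of Platonov (1980; see Pitman, 1997) states that
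\[
\sup_j\big|\Pr(N=j)-v^{-1/2}\varphi_1\{(j-\overline N)/\sqrt v\}\big|\le C/v ,
\]
with an absolute constant $C$. Take $j=q-1$ and integrate with respect to $\chi^2$ over $\mathcal I$. The Gaussian term integrates to $1+o(1)$, because $n^{0.26}\gg|\xi_0|+\sqrt{v_0}$. The error is $O(n^{0.26}/v_0)=o(1)$. Finally, $2m_q\,d\chi=\{1+o(1)\}\,d(\chi^2)$ on $\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tv}]
Apply Theorem~\ref{exact} conditionally on $V$. On $\cE$, the triple $(V,Z,\chi)$ has density $2m_q\Pi$ with respect to the product of the law of $(V,Z^\circ)$ and Lebesgue measure.

Restrict this measure to the set where $\Omega_n$ holds, $y_0\le T/\sqrt n\le y_1$ and $\chi\in\mathcal I$. By Lemma~\ref{main}, (\ref{st}) and (\ref{profile}) hold on that set. By the same lemma, the $(V,Z)$-marginal of the restriction is within $o(1)$ in total variation of the law of $(V,Z^\circ)$ restricted to $\{y_0\le T^\circ/\sqrt n\le y_1\}$. By Lemma~\ref{upper}, the remaining mass is at most
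\[
\Pr(0<T^\circ<y_0\sqrt n)+\Pr(T^\circ>y_1\sqrt n)+o(1).
\]
Let $n\to\infty$, and then $y_0\to0$ and $y_1\to\infty$, using (\ref{T}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{weights}]
By Theorem~\ref{tv} and (\ref{T}), $\Pr(\cE)\to\Pr(Y>0)$. Given $\cE$, the variable $T/\sqrt n$ converges to $Y$ conditioned to be positive. Moreover, any event that has probability tending to one for the independent sample also has conditional probability tending to one for $(V,Z)$.

The variance $S_n^2$ is $s^2$ plus the squared norm of the last $k-1$ entries of $b$, so $S_n\sim\tau s$. By (\ref{kkt}) and (\ref{profile}), uniformly over respondents,
\begin{equation}\label{logw}
\log w_i=s(W_i-t)_++\tO(1).
\end{equation}
By Lemma~\ref{tail}, the largest $W_i$ among respondents is $\{1+o_{\mathbb P}(1)\}\tau\sqrt{2\log n}$. Together with (\ref{st}), this gives the joint limit.

A respondent has $w_i>M$ exactly when $r_i>1-1/M$. By (\ref{profile}), this means $W_i>(1-1/M)t+\tO(n^{-1/2})$. The count now follows from (\ref{st}), Lemma~\ref{tail} and binomial concentration.
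\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
In the independent sample, consider pairs $i\ne j$ such that $W_i$ and $W_j$ both exceed $0.99\,\tau\sqrt{2\log n}$ and differ by at most $n^{-1/20}$. By Lemma~\ref{tail}, the expected number of such pairs is at most $n^{2-2(0.99)^2-1/20+o(1)}\to0$. Theorem~\ref{tv} and (\ref{logw}) then show that, with conditional probability tending to one,
\begin{equation}\label{gap}
\max_{i\ne i^*}w_i\le w_{i^*}\exp(-n^{0.44}).
\end{equation}
With probability tending to one, $\max_i|y_i|\le n$. Also $\sup|\widehat f|\le\lambda^{-1/2}\max_i|y_i|$. The third assertion follows from (\ref{gap}).

Condition on the covariates and indicators, which determine $i^*$. For a fixed kernel with Gram matrix $K$ on the $m$ complete cases, the residual vector is $m\lambda(K+m\lambda I)^{-1}y$. The diagonal entries of this matrix are at least $\lambda/(1+\lambda)$. So the residual of unit $i^*$ is normal, with standard deviation at least $\sigma_\epsilon\lambda/(1+\lambda)$. A union bound over the list of kernels gives
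\[
|y_{i^*}-\widehat f(x_{i^*})|\ge\exp(-n^{0.4})
\]
with probability tending to one. The same bound holds when $\widehat f=0$.

By (\ref{gap}), the term $\widehat y_{i^*}$ dominates the sum of all the other terms in (\ref{aipw}), and $\log|\widehat y_{i^*}|=\log w_{i^*}+O(n^{0.4})$. Hence
\[
\widehat\theta-\theta^*=\{1+o(1)\}\,\widehat y_{i^*}/n,\qquad\widehat\sigma^2=\{1+o(1)\}\,\widehat y_{i^*}^{\,2}/n .
\]
Since $\log w_{i^*}=n^{1/2+o_{\mathbb P}(1)}$, the first two assertions follow.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference} 3, 224--294.
\item Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. Preprint.
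\item Cand\`es, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics} 48, 27--42.
\item Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\item Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers} EC-14, 326--334.
\item Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Annals of Applied Probability} 27, 1--47.
\item Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, 84--106. Springer.
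\item He, X., Mao, X. and Wang, Z. (2022). Nonparametric augmented probability weighting with sparsity. arXiv:2209.13855.
\item Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.
\item Koriyama, T. and Bellec, P. C. (2025). Phase transitions for the existence of unregularized M-estimators in single index models. \emph{Proceedings of ICML}. arXiv:2501.03163.
\item Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. \emph{Proceedings of Mathematical and Scientific Machine Learning}.
\item Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.
\item Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory A} 77, 279--303.
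\item Platonov, M. L. (1980). \emph{Combinatorial Numbers of a Class of Mappings and Their Applications}. Nauka, Moscow.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.
\item Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.
\item Sur, P. and Cand\`es, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences} 116, 14516--14525.
\item Sur, P., Chen, Y. and Cand\`es, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probability Theory and Related Fields} 175, 487--558.
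\item Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. \emph{Proceedings of COLT}.
\end{list}

\end{document}
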